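# How Many Conditionally Uncorrelated Components Does a Volatility Process Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Wang and Yao model a $d$-dimensional volatility process through $d$ conditionally uncorrelated components (CUCs), which need not exist. We determine how far the approach can be extended by allowing $m\ge d$ components with constant loadings. Take the ratio of the arithmetic to the geometric mean of the eigenvalues of the standardized conditional covariance matrix, raise it to the power $d/2$, and let $V_*$ be its essential supremum. Every stationary process with $V_*<\infty$ has an exact representation with $O\{d^2V_*\log^2(eV_*)\}$ CUCs. At least $V_*$ are needed if the law of that matrix is rotation invariant. For bounded condition numbers, this gives the exact exponential growth rate of the worst-case number.

We also find the cost of using fewer components. For nondegenerate Gaussian BEKK(1,1) processes, the least loss of log-likelihood per observation is of exact order $d/\log(m/d)$ when $m/d\to\infty$ and $\log m=o(d/\log^2d)$. The constant is identified for the scalar BEKK model. For rotation invariant processes with bounded condition number and non-vanishing eigenvalue dispersion, subexponentially many CUCs recover only a vanishing fraction of the possible gain over a single common volatility.

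## 1 Introduction

A common way to model the volatility of many assets is to reduce the problem to a collection of univariate ones. Let $\{X_t\}$ be a $d$-dimensional return series with
$$E(X_t|\mathcal F_{t-1})=0,\qquad \mathrm{Var}(X_t|\mathcal F_{t-1})=\Sigma_t,$$
where $\mathcal F_t=\sigma(X_s,\,s\le t)$. The reduction takes the form
$$\Sigma_t=\sum_{j=1}^m\sigma_{tj}^2\,a_ja_j^\tau, \tag{1.1}$$
where the loading vectors $a_j$ do not depend on time and $\tau$ denotes transposition.

The orthogonal GARCH model (Alexander 2001), the GO-GARCH model (van der Weide 2002) and dynamic orthogonal components (Matteson and Tsay 2011) all have this form with $m=d$. A factor GARCH model (Engle, Ng and Rothschild 1990) with $k$ conditionally uncorrelated factors and a constant or diagonal residual covariance has it with $m\le d+k$.

Fan, Wang and Yao (2005) isolated the assumption behind (1.1), namely that $X_t$ is a linear transform of *conditionally uncorrelated components* (CUCs). For $m=d$ they estimated the loadings consistently without specifying any volatility model. Since the CUCs may fail to exist, they proposed a test. They also showed, in their Theorem 2, that their estimator is asymptotically no worse than any other orthogonal transform under a conditional correlation criterion. That result does not say how good the best transform is. Nor does it say whether a failure can be repaired by adding components.

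A parameter count suggests an easy repair, since $d(d+1)/2$ generic matrices $a_ja_j^\tau$ span all symmetric matrices. However, the variances in (1.1) must be nonnegative, and this changes the answer from quadratic to exponential.

In this paper we answer both questions. Standardize the returns so that $\mathrm{Var}(X_t)=I$, and call the process *isotropic* if the law of $\Sigma_t$ is rotation invariant. Every Gaussian scalar BEKK process with finite variance is isotropic. Our findings are as follows.

(i) For an isotropic process, the least number of CUCs is given by a simple index of the eigenvalues of $\Sigma_t$, up to a factor $d^2$ and logarithms of the index. The upper bound holds without isotropy. If $\Sigma_t$ has condition number at most a fixed $\kappa$, the worst-case number is $S(\kappa)^{d/2}$ up to a polynomial factor, where $S$ is Specht's ratio.

(ii) Against a nondegenerate Gaussian BEKK(1,1) process (Engle and Kroner 1995), any model with $d$ CUCs loses at least order $d$ in log-likelihood per observation. If $m/d\to\infty$ and $\log m=o(d/\log^2d)$, the least loss with $m$ CUCs is of exact order $d/\log(m/d)$. We find the constant in the scalar case.

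(iii) For isotropic processes with bounded condition number and non-vanishing eigenvalue dispersion, the true model gains order $d$ over a single common volatility. If $\log m=o(d)$, then $m$ CUCs gain at most order $\sqrt{d\log m}$. Our constant is sharp when $m$ is superpolynomial in $d$.

The closest earlier results come from matrix analysis and convex geometry. Motzkin and Wasow (1953) proved that finitely many fixed rank-one matrices generate all positive definite matrices of bounded condition number. Tropp (2015) showed that integer vectors with entries $O(\sqrt{d\kappa})$ suffice, which gives $\exp\{O(d\log d)\}$ directions for fixed $\kappa$. Aubrun and Szarek (2017) proved that $\exp\{\Theta(d)\}$ vertices are necessary and sufficient to approximate the unit-trace positive semidefinite matrices within a constant factor. Fawzi (2018) and Song and Parrilo (2021) gave lower bounds for more general approximations of that set.

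Exponential growth in such problems is therefore known. To our knowledge, the matching bounds in (i) for every spectrum, and hence the exact exponent, are new. So are (ii) and (iii). These need a different argument, because the likelihood loss is not convex in the fitted covariance matrix. Two of our tools are borrowed. We use the $\varepsilon$-net theorem in the manner of Naszódi (2019), and we use an identity for determinantal sampling from Dereziński, Khanna and Mahoney (2020).

Section 2 sets up the problem and states the results. Section 3 illustrates them with two examples. The proofs of the theorems are in the appendices.

## 2 Methodology

### 2.1 Basic setting

Throughout, $d\ge2$, the process $\{X_t\}$ is strictly stationary, $\Sigma_t$ is positive definite and $\mathrm{Var}(X_t)=I$. We write $\preceq$ for the semidefinite order, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

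We say that the process *has $m$ CUCs* if $X_t=AZ_t$ for a constant $d\times m$ matrix $A=(a_1,\dots,a_m)$, where $E(Z_t|\mathcal F_{t-1})=0$ and $\mathrm{Var}(Z_t|\mathcal F_{t-1})$ is diagonal. The vector $Z_t$ may be latent, that is, defined on an enlarged probability space. For $m=d$, scaling the components to unit variance makes $A$ orthogonal, and we recover the definition of Fan, Wang and Yao. Put
$$\mathcal C(A)=\Big\{\sum_{j=1}^m w_ja_ja_j^\tau:\ w_1,\dots,w_m\ge0\Big\}.$$

CUCs with loadings $A$ exist if and only if $\Sigma_t\in\mathcal C(A)$ almost surely. Necessity is clear. For sufficiency, write $\Sigma_t=AD_tA^\tau$, where $D_t$ is the nonnegative diagonal solution of least Frobenius norm. Let $\eta_t$ be independent $N(0,I_m)$ vectors, independent of $\{X_t\}$, and set
$$K_t=D_tA^\tau\Sigma_t^{-1},\qquad Z_t=K_tX_t+(I_m-K_tA)D_t^{1/2}\eta_t .$$
Since $AK_t=I$, we have $AZ_t=X_t$. Since $K_tAD_t=K_t\Sigma_tK_t^\tau$, we have $\mathrm{Var}(Z_t|\mathcal F_{t-1})=D_t$.

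Let $N$ be the least $m$ for which the process has $m$ CUCs, with $N=\infty$ if there is none.

### 2.2 The number of CUCs

For a positive definite matrix $\Sigma$, define
$$V(\Sigma)=\frac{(\mathrm{tr}\,\Sigma/d)^{d/2}}{(\det\Sigma)^{1/2}}\ \ge1,$$
and put $V_*=\operatorname{ess\,sup}V(\Sigma_t)$. Note that $V^{-2}$ is the sphericity criterion of Mauchly (1940). For the lower bound we need the following condition.

> (A1) For every orthogonal matrix $O$, the matrices $O\Sigma_tO^\tau$ and $\Sigma_t$ have the same distribution.

Let $\Lambda_t$ be the diagonal matrix of ordered eigenvalues of $\Sigma_t$. Under (A1), the conditional law of $\Sigma_t$ given $\Lambda_t$ is that of $U\Lambda_tU^\tau$, where $U$ is uniformly distributed on the orthogonal group.

**Theorem 1.** There is an absolute constant $K_0\ge1$ for which the following assertions hold.

(i) Under (A1), for any constant $d\times m$ matrix $A$,
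$$P\{\Sigma_t\in\mathcal C(A)\,|\,\Lambda_t\}\le m/V(\Sigma_t).$$

(ii) Let $M\ge1$ and $m\ge K_0d^2M\log^2(eM)$, and let $A$ have independent $N(0,1)$ entries. With probability at least $1-e^{-d^2}$, the cone $\mathcal C(A)$ contains every positive definite $\Sigma$ with $V(\Sigma)\le M$.

(iii) Consequently
$$V_*\ \le\ N\ \le\ \lceil K_0\,d^2\,V_*\log^2(eV_*)\rceil .$$
The first inequality holds under (A1), and the second holds for every process.

Thus, for an isotropic process, loadings chosen with full knowledge of its law do little better than loadings drawn at random.

For $\kappa>1$, Specht's (1960) ratio is
$$S(\kappa)=\max_{0\le p\le1}\{1+(\kappa-1)p\}\kappa^{-p}=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\log\kappa}>1 .$$

**Corollary 1.** Let $N(d,\kappa)$ be the largest value of $N$ among processes for which $\Sigma_t$ has condition number at most $\kappa$. There are constants $c_\kappa,C_\kappa>0$ such that
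$$c_\kappa\,S(\kappa)^{d/2}\le N(d,\kappa)\le C_\kappa\,d^4\,S(\kappa)^{d/2}.$$
The lower bound already holds for a conditionally Gaussian, geometrically $\beta$-mixing process with all moments finite.

**Remark 1.** Let $\mathcal D$ be the set of real positive semidefinite matrices of unit trace, and fix $u\in(0,1)$. By concavity of $\log\det$, the maximum of $V$ on $u\mathcal D+(1-u)I/d$ is $(1-u)^{-(d-1)/2}(1-u+ud)^{-1/2}$. Each element of $\mathcal D$ is a sum of at most $d$ positive semidefinite matrices of rank one. Parts (i) and (ii) of Theorem 1 therefore show that a polytope between these two sets needs $(1-u)^{-d/2}$ vertices, and that this many suffice, up to polynomial factors in $d$. This identifies the exponent in the real version of Theorem 8 of Aubrun and Szarek (2017).

### 2.3 Loss of likelihood with fewer CUCs

Volatility models are usually fitted by Gaussian quasi-likelihood. If $\Gamma$ is used when the true conditional covariance is $\Sigma$, the conditional expected log-likelihood of one observation falls by
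$$L(\Sigma,\Gamma)=\tfrac12\{\mathrm{tr}(\Gamma^{-1}\Sigma)-\log\det(\Gamma^{-1}\Sigma)-d\}.$$
The least loss with loadings $A$ is
$$L_A(\Sigma_t)=\inf\{L(\Sigma_t,\Gamma):\ \Gamma\in\mathcal C(A),\ \Gamma\succ0\}.$$
Here the component variances are chosen with knowledge of $\Sigma_t$. A lower bound on $L_A$ therefore applies to every specification of these variances, including the extended GARCH(1,1) model of Fan, Wang and Yao. All limits below are taken as $d\to\infty$.

#### 2.3.1 BEKK processes

Let $\varepsilon_t$ be independent $N(0,I)$ vectors, and consider the model
$$X_t=\Sigma_t^{1/2}\varepsilon_t,\qquad \Sigma_t=C+FX_{t-1}X_{t-1}^\tau F^\tau+B\Sigma_{t-1}B^\tau . \tag{2.1}$$
Our standardization means that $C+FF^\tau+BB^\tau=I$. We impose a nondegeneracy condition.

> (A2) For a constant $c\in(0,1)$ not depending on $d$, we have $C\succeq cI$, and at least $cd$ singular values of $F$ are at least $c$.

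The condition on $F$ excludes models in which volatility responds to only a few portfolios. Under (A2), $FF^\tau+BB^\tau\preceq(1-c)I$. Hence (2.1) has a unique strictly stationary solution, and it has finite variance (Boussama, Fuchs and Stelzer 2011, Theorem 2.4). Iterating (2.1) gives
$$\Sigma_t=\bar C+\sum_{k\ge0}B^kFX_{t-k-1}X_{t-k-1}^\tau(B^kF)^\tau,\qquad \bar C=\sum_{k\ge0}B^kC(B^k)^\tau. \tag{2.2}$$
Put
$$H_t=d^{-1}\big(\bar C^{-1/2}\Sigma_t\bar C^{-1/2}-I\big)\succeq0,\qquad \zeta_t=\mathrm{tr}\big(H_t^{1/2}\big).$$

**Theorem 2.** Let (2.1) and (A2) hold.

(i) For each $\delta\in(0,1)$ there are $c_1>0$ and $d_1$, depending only on $c$ and $\delta$, such that for $m\ge d\ge d_1$ and any constant $d\times m$ matrix $A$,
$$P\{\Sigma_t\in\mathcal C(A)\}\le\delta\qquad\text{if } m\le e^{c_1d},$$
$$P\Big\{L_A(\Sigma_t)\ge\frac{c_1d}{\log(em/d)}\Big\}\ge1-\delta\qquad\text{if } m\le e^{c_1d/\log d}.$$

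(ii) It holds that $\zeta_t=O_P(1)$. If
$$m/d\to\infty\quad\text{and}\quad\log m=o(d/\log^2d), \tag{2.3}$$
then there is a sequence of constant $d\times m$ matrices $A$ for which
$$L_A(\Sigma_t)\le\frac{d}{4\log(m/d)}\{\zeta_t^2+o_P(1)\}.$$

Theorem 2 does not require isotropy. The constant in its second part is optimal for the scalar BEKK model
$$\Sigma_t=(1-\alpha-\beta)I+\alpha X_{t-1}X_{t-1}^\tau+\beta\Sigma_{t-1}. \tag{2.4}$$

**Theorem 3.** Let (2.1) take the form (2.4), with fixed $\alpha>0$ and $\beta\ge0$ such that $\alpha+\beta<1$. Then $\zeta_t^2\ge\alpha-o_P(1)$. Under (2.3), every sequence of constant $d\times m$ matrices $A$ satisfies
$$L_A(\Sigma_t)\ge\frac{d}{4\log(m/d)}\{\zeta_t^2-o_P(1)\}.$$

In this range, halving the loss requires squaring the number of components per asset.

#### 2.3.2 Well-conditioned processes

In (2.2) the variation of $\Sigma_t$ is concentrated, at each time, in a few directions. We now consider variation spread over many directions. Put $\Delta_t=d\,\Sigma_t/\mathrm{tr}(\Sigma_t)-I$.

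> (A3) For constants $\kappa>1$ and $c>0$ not depending on $d$, almost surely the condition number of $\Sigma_t$ is at most $\kappa$ and $\|\Delta_t\|_F^2\ge cd$.

The natural benchmark is a single common volatility, $\Gamma=\sigma_t^2I$. Its least loss is $\min_{s>0}L(\Sigma_t,sI)=\log V(\Sigma_t)$, which is of exact order $d$ under (A3). The gain from using CUCs with loadings $A$ instead is
$$G_A(\Sigma_t)=\log V(\Sigma_t)-L_A(\Sigma_t).$$

**Theorem 4.** Let (A1) and (A3) hold, and let $m\ge d$ and $\log m=o(d)$. Every sequence of constant $d\times m$ matrices $A$ satisfies
$$G_A(\Sigma_t)\le\{1+o_P(1)\}\,\|\Delta_t\|_F\sqrt{\log m}.$$
If in addition $\log m/\log d\to\infty$, then equality holds for some such sequence.

Hence $m$ CUCs recover a fraction $O_P\{(\log m/d)^{1/2}\}$ of the gain of the true model.

**Remark 2.** The lower bounds concern constant loadings. They do not cover time-varying loadings or the dynamic conditional correlation model of Engle (2002). The constructions use component variances which are functions of $\Sigma_t$, and we do not claim that these follow GARCH recursions. We have not determined the remaining factor in Theorem 1(iii), or the best constant in Theorem 4 for polynomial $m$.

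## 3 Examples

**A rolling-window process.** Fix $1\le q<d$. Let $\Pi_t$ be the orthogonal projection onto the span of $X_{t-1},\dots,X_{t-q}$, and let
$$X_t|\mathcal F_{t-1}\sim N(0,\Sigma_t),\qquad \Sigma_t=\frac{I+(\kappa-1)\Pi_t}{1+(\kappa-1)q/d}. \tag{3.1}$$
Directions in which the market has recently moved have $\kappa$ times the variance of the others.

The conditional density of $X_t$ is bounded below by a fixed multiple of a fixed normal density. The Markov chain $(X_t,\dots,X_{t-q+1})$ therefore satisfies Doeblin's condition in $q$ steps. It has a unique stationary law and is geometrically $\beta$-mixing. All moments are finite because $\Sigma_t$ is bounded.

For any orthogonal $O$, the process $\{OX_t\}$ has the same transition law, so uniqueness gives (A1). Since $\mathrm{tr}\,\Sigma_t=d$ almost surely, it follows that $\mathrm{Var}(X_t)=I$. Moreover
$$V(\Sigma_t)=\big[\{1+(\kappa-1)q/d\}\,\kappa^{-q/d}\big]^{d/2}. \tag{3.2}$$

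Take $d=100$, so that $\Sigma_t$ has 5050 distinct entries. With $\kappa=4$ and $q=39$, Theorem 1 gives $N>1.2\times10^5$. With $\kappa=10$ and $q=32$, it gives $N>2.7\times10^{13}$. Theorem 4 applies whenever $\kappa$ is fixed and $q/d$ stays away from 0 and 1.

**The scalar BEKK process.** A Gaussian scalar BEKK model with $\alpha+\beta<1$ and any positive definite intercept becomes (2.4) after standardization. It satisfies (A1), again by uniqueness of the stationary law.

Given $\mathcal F_{t-2}$, both $\mathrm{tr}\,\Sigma_t$ and $\det\Sigma_t$ are of order $|X_{t-1}|^2$ as $|X_{t-1}|\to\infty$. Hence $V_*=\infty$, and no finite number of CUCs represents the process exactly, in any dimension $d\ge2$.

Theorem 1 also bounds the number needed to match $\Sigma_t$ only some of the time. Here $\bar C=\gamma I$ with $\gamma=(1-\alpha-\beta)/(1-\beta)$, and $|X_s|^2\ge\gamma|\varepsilon_s|^2$. So (2.2) gives $\mathrm{tr}\,H_t\ge\alpha/(1-\beta)-o_P(1)$. Also
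$$\log V(\Sigma_t)=\tfrac d2\log(1+\mathrm{tr}\,H_t)-\tfrac12\log\det(I+dH_t),$$
and the last term is $O_P(\log^2d)$ by (B.4) below. Thus $P\{\Sigma_t\in\mathcal C(A)\}\to0$ whenever $m\le b^{d/2}$ for a fixed $b<1+\alpha/(1-\beta)$. For the typical values $\alpha=0.08$ and $\beta=0.90$, this covers every $b<1.8$.

In both examples, $\{OX_t\}$ has the same law as $\{X_t\}$. The criterion $\Psi$ of Fan, Wang and Yao, taken over the class of all balls, is then constant on the orthogonal group. So the inequality in their Theorem 2 is an equality for these processes.

## Appendix A — Proof of Theorem 1

Let $g=(g_1,\dots,g_d)^\tau\sim N(0,I)$. We use two published results.

*Unimodality* (Yamazato 1978). Every self-decomposable distribution on the line is unimodal. This class contains the gamma laws and is closed under affine maps and convolution.

*The $\varepsilon$-net theorem* (Haussler and Welzl 1987; see Lemma 3.2 of the arXiv version of Naszódi 2019). Consider a class of sets of VC dimension at most $D$, each of probability at least $\epsilon$, where $0<\epsilon<1/e$. For an absolute constant $K$, a sample of at least $K(D/\epsilon)\log(1/\epsilon)$ independent points meets every set in the class with probability at least $1-e^{-2D}$.

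**Lemma 1.** Let $Q$ be symmetric. Suppose that $\mathrm{tr}(Q\Sigma)>0$ for some $\Sigma\succ0$ with $V(\Sigma)\le M$. Then, for an absolute constant $c_0\in(0,1/e)$,
$$P(g^\tau Qg>0)\ge\frac{c_0}{M\log(eM)}.$$

**Proof.** First consider any variable $\xi=\sum_ib_i(g_i^2-1)$ with $E\xi^2=2\sum_i b_i^2=1$. Then $E\xi^4=3+48\sum_i b_i^4\le15$. Hölder's inequality gives $E|\xi|\ge15^{-1/2}$, so $E\xi_+\ge1/8$. On the other hand,
$$E\xi_+\le\tfrac1{32}+8P(\tfrac1{32}<\xi\le8)+15/8^3 .$$
Hence $P(1/32<\xi\le8)\ge2^{-7}$, and the same holds for $-\xi$. The density of $\xi$ thus reaches $2^{-10}$ on each side of the interval $[-1/32,1/32]$. By unimodality,
$$\text{the density of }\xi\text{ is at least }2^{-10}\text{ on }[-1/32,1/32]. \tag{A.1}$$

If $\mathrm{tr}\,Q\ge0$, then $P(g^\tau Qg>0)\ge P(g^\tau Qg>\mathrm{tr}\,Q)\ge2^{-7}$, and we are done.

Suppose that $\mathrm{tr}\,Q<0$. The largest eigenvalue $\lambda$ of $Q$ is positive. The function $\theta\mapsto\mathrm{tr}\{Q(I-\theta Q)^{-1}\}$ is negative at 0 and tends to infinity as $\theta\uparrow1/\lambda$. Choose a zero $\theta\in(0,1/\lambda)$ and put $T=(I-\theta Q)^{-1}$. Then $\theta Q=I-T^{-1}$ and $\mathrm{tr}\,T=d$. Since $\mathrm{tr}(Q\Sigma)>0$,
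$$\mathrm{tr}\,\Sigma>\mathrm{tr}(T^{-1}\Sigma)\ge d(\det\Sigma/\det T)^{1/d}.$$
Therefore $(\det T)^{-1/2}\le V(\Sigma)\le M$.

Let $u_i$ be the eigenvalues of $T-I$, and put $\sigma=\|T-I\|_F>0$. We have $\sum_i u_i=0$, and $u-\log(1+u)\ge u^2/\{2(1+|u|)\}$ for $u>-1$. Hence
$$2\log M\ge-\log\det T\ge\frac{\sigma^2}{2(1+\sigma)},$$
which gives $\sigma\le1+4\log M$.

The density of $N(0,I)$ with respect to $N(0,T)$ is $(\det T)^{1/2}\exp(-\theta x^\tau Qx/2)$. Under $N(0,T)$, the form $\theta x^\tau Qx$ has the law of $g^\tau(T-I)g=\sqrt2\sigma\xi$, with $\xi$ as above. By (A.1),
$$P(g^\tau Qg>0)=(\det T)^{1/2}E\{e^{-\sigma\xi/\sqrt2}\,\mathbf 1(\xi>0)\}\ge\frac{2^{-10}}M\int_0^{1/32}e^{-\sigma x}dx .$$
The integral is at least a constant multiple of $1/(1+\sigma)$. This completes the proof.

**Proof of Theorem 1.** (i) Condition on $\Lambda_t=\Lambda$, and rescale so that $\mathrm{tr}\,\Lambda=d$. Put $Q=I-\Lambda^{-1}$, so that $\mathrm{tr}(Q\Lambda)=0$. If $U\Lambda U^\tau=\sum_j w_ja_ja_j^\tau$ with $w_j\ge0$, then $\sum_j w_ja_j^\tau UQU^\tau a_j=0$. So some nonzero column satisfies $a_j^\tau UQU^\tau a_j\ge0$.

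The direction of $U^\tau a_j$ is uniform. For each $j$, this event therefore has probability
$$P(g^\tau Qg\ge0)\le Ee^{g^\tau Qg/2}=(\det\Lambda)^{1/2}=1/V(\Lambda).$$
Summing over $j$ proves (i).

(ii) The sets $\{x:x^\tau Qx>0\}$ are the positivity sets of a linear space of functions of dimension $D=d(d+1)/2$. Their VC dimension is therefore at most $D$. Apply the $\varepsilon$-net theorem with $\epsilon=c_0/\{M\log(eM)\}$. If $K_0$ is large enough, then with probability at least $1-e^{-d^2}$ the columns of $A$ meet every such set of Gaussian measure at least $\epsilon$.

Suppose that on this event some $\Sigma\succ0$ with $V(\Sigma)\le M$ lies outside $\mathcal C(A)$. Farkas' lemma gives a symmetric $Q$ with $\mathrm{tr}(Q\Sigma)>0$ and $a_j^\tau Qa_j\le0$ for all $j$. This contradicts Lemma 1.

(iii) If $\Sigma_t\in\mathcal C(A)$ almost surely, then (i) gives $m\ge V(\Sigma_t)$ almost surely. The upper bound follows from (ii) with $M=V_*$. This completes the proof.

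**Proof of Corollary 1.** Scale the eigenvalues of $\Sigma_t$ into $[1,\kappa]$, and write their arithmetic mean as $1+(\kappa-1)p$. By concavity, $\log x\ge(x-1)\log\kappa/(\kappa-1)$ on $[1,\kappa]$. Their geometric mean is therefore at least $\kappa^p$. Thus $V_*\le S(\kappa)^{d/2}$, and Theorem 1(iii) gives the upper bound.

For the lower bound, use (3.1) with $q/d$ within $1/d$ of the maximizer in the definition of $S(\kappa)$. The logarithm of the maximized function is Lipschitz on $[0,1]$, so (3.2) is at least $c_\kappa S(\kappa)^{d/2}$. This completes the proof.

## Appendix B — Proof of Theorem 2

Put $\phi(x)=x^{-1}-1+\log x\ge0$ and $\Phi(\Gamma)=\mathrm{tr}\,\phi(\Gamma)$. Then
$$2L(I+Q,\Gamma)=\Phi(\Gamma)+\mathrm{tr}(\Gamma^{-1}Q)-\log\det(I+Q). \tag{B.1}$$
Note also that $L_{TA}(T\Sigma T^\tau)=L_A(\Sigma)$ for any invertible $T$.

For $S\subset\{1,\dots,m\}$, let $P_S$ be the orthogonal projection onto the span of $\{a_j:j\in S\}$. The next lemma reduces statements about the whole cone $\mathcal C(A)$ to statements about these finitely many projections. It is known (Dereziński, Khanna and Mahoney 2020), and we include a short proof.

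**Lemma 2.** Let $\Gamma\in\mathcal C(A)$, $\nu>0$ and $Y=\Gamma(\Gamma+\nu I)^{-1}$. There is a random set $S$ of linearly independent columns such that $EP_S=Y$. In particular $E|S|=\mathrm{tr}\,Y$.

**Proof.** Write $\Gamma/\nu=WW^\tau$, where the $j$-th column of $W$ is a multiple of $a_j$. Let $W_S$ consist of the columns indexed by $S$. Expansion in principal minors gives
$$\sum_S\det(W_S^\tau W_S)=\det(I_m+W^\tau W).$$
Choose $S$ with probability proportional to $\det(W_S^\tau W_S)$.

For a unit vector $u$, replace $W$ by $(I-uu^\tau)W$ in this identity. By the matrix determinant lemma, each term on the left is multiplied by $1-u^\tau P_Su$. The right side is multiplied by $1-u^\tau W(I_m+W^\tau W)^{-1}W^\tau u=1-u^\tau Yu$. Hence $E(u^\tau P_Su)=u^\tau Yu$ for all $u$. This completes the proof.

**Proof of Theorem 2(i).** Put $\Xi=C+B\Sigma_{t-1}B^\tau$ and $\xi=\Xi^{-1/2}FX_{t-1}$. Then $\Xi$ is $\mathcal F_{t-2}$-measurable and $\Xi^{-1/2}\Sigma_t\Xi^{-1/2}=I+\xi\xi^\tau$. Given $\mathcal F_{t-2}$,
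$$\xi\sim N(0,\Omega),\qquad\Omega=\Xi^{-1/2}F\Sigma_{t-1}F^\tau\Xi^{-1/2}.$$
Since $E\,\mathrm{tr}\,\Xi\le d$ and $E|\xi|^2\le d/c$, each of the inequalities
$$\mathrm{tr}\,\Xi\le3d/\delta,\qquad|\xi|^2\le3d/(c\delta) \tag{B.2}$$
fails with probability at most $\delta/3$.

Condition on $\mathcal F_{t-2}$ and suppose that the first inequality holds. Then $x^\tau\Xi x\le6|x|^2/(c\delta)$ on a subspace of codimension at most $cd/2$. By (A2), $x^\tau F\Sigma_{t-1}F^\tau x\ge c^3|x|^2$ on a subspace of dimension at least $cd$. Intersecting the two subspaces shows that $\Omega$ has at least $k=\lceil cd/2\rceil$ eigenvalues which are at least $\omega=c^4\delta/6$.

Replace $A$ by $\Xi^{-1/2}A$, which is fixed under the conditioning, and replace $\Sigma_t$ by $I+\xi\xi^\tau$. By interlacing, the covariance matrix of $(I-P_S)\xi$ has at least $k-|S|$ eigenvalues which are at least $\omega$. Hence
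$$E\exp\{-|(I-P_S)\xi|^2/\omega\}\le3^{-(k-|S|)/2}.$$
With $b=\log(14m/k)$, it follows that
$$E\sum_S\exp\{-|(I-P_S)\xi|^2/\omega-b|S|\}\le3^{-k/2}(1+\sqrt3e^{-b})^m\le e^{-3k/8}.$$
By Markov's inequality, with conditional probability at least $1-e^{-k/8}$,
$$\xi^\tau(I-P_S)\xi/\omega+b|S|\ge k/4\qquad\text{for all }S .$$
For large $d$, this event and (B.2) hold together with probability at least $1-\delta$. We work on their intersection.

Average over $S$ using Lemma 2, and note that $I-Y\preceq\nu\Gamma^{-1}$. For every positive definite $\Gamma\in\mathcal C(A)$ we obtain
$$(\nu/\omega)\,\xi^\tau\Gamma^{-1}\xi+b\,\mathrm{tr}\,Y\ge k/4. \tag{B.3}$$
Take $\nu=24bd/k$, which is at most $48b/c$.

Suppose that $\Gamma=I+\xi\xi^\tau$ belongs to $\mathcal C(A)$. Then $\xi^\tau\Gamma^{-1}\xi\le1$ and $\mathrm{tr}\,Y\le1+d/\nu$. So (B.3) gives $b\{1+48/(c\omega)\}\ge5k/24$. This is impossible if $m\le e^{c_1d}$, $c_1$ is small and $d$ is large. The first assertion follows.

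For a general $\Gamma$, note that $\phi(x)>1/3$ for $x\ge3$. Hence $x/(x+\nu)\le3/\nu+3\phi(x)$ for all $x>0$, and (B.3) gives
$$(\nu/\omega)\,\xi^\tau\Gamma^{-1}\xi+3b\,\Phi(\Gamma)\ge k/8.$$
Both $\nu$ and $b$ are at most constant multiples of $\log(em/d)$. By (B.1) and (B.2), for some $c_2=c_2(c,\delta)>0$ and large $d$,
$$2L_A(\Sigma_t)\ge\frac{c_2d}{\log(em/d)}-2\log d .$$
If $c_1\le c_2/4$ and $m\le e^{c_1d/\log d}$, the first term on the right is at least $4\log d$. This proves the second assertion.

**Proof of Theorem 2(ii).** Let $h_1\ge\dots\ge h_d$ be the eigenvalues of $H_t$. The first $k$ terms of the random series in (2.2) have total rank at most $k$. So $h_{k+1}$ is at most the contribution of the remaining terms to $\mathrm{tr}\,H_t$, and
$$Eh_{k+1}\le(cd)^{-1}\sum_{j\ge k}\|B^jF\|_F^2\le c^{-2}(1-c)^k.$$
With $\rho=1-c/2$, the expectation of $\sum_kh_k\rho^{-k}$ is bounded uniformly in $d$. Hence, outside an event of arbitrarily small probability,
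$$h_k\le K\rho^k\qquad\text{for all }k, \tag{B.4}$$
where $K$ does not depend on $d$. In particular $\zeta_t=O_P(1)$ and $\log\det(I+dH_t)=O_P(\log^2d)$.

Transform by $\bar C^{-1/2}$, so that $\Sigma_t=I+dH_t$. Let $A$ have independent $N(0,1)$ entries, independent of the process. Condition on a value $H\ne0$ of $H_t$ satisfying (B.4), and write $\zeta=\sum_kh_k^{1/2}$. By rotation invariance of the law of $A$, we may take $H$ diagonal. The estimates below are uniform in such $H$.

Put $r=\log(m/d)$, fix $\epsilon\in(0,1)$, and let
$$J=\Big\lceil\frac{2\log r}{\log(1/\rho)}\Big\rceil,\qquad\mu_k=1+\{2(1-\epsilon)r\,h_k^{1/2}/\zeta\}^{1/2}\quad(k\le J).$$
Select those columns of $A$ whose $k$-th coordinate has absolute value in $[\mu_k,\mu_k+1]$ for every $k\le J$. Since
$$\sum_{k\le J}(\mu_k+1)^2\le\big\{\sqrt{2(1-\epsilon)r}+2\sqrt J\big\}^2=2(1-\epsilon)r+o(r),$$
each column is selected with probability at least $e^{-(1-\epsilon)r-o(r)}$. As $m=de^r$, at least $n=\lceil dr^4\rceil$ columns are selected with probability tending to one. Let $\Gamma\in\mathcal C(A)$ be the average of $a_ja_j^\tau$ over the first $n$ of them.

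Given their indices, the selected columns are independent and identically distributed, with independent symmetric coordinates. Their covariance matrix $D$ is diagonal, with $\mu_k^2\le D_{kk}\le(\mu_k+1)^2$ for $k\le J$ and $D_{kk}=1$ otherwise. Each coordinate of $D^{-1/2}a_j$ is either bounded by 2 or standard normal.

For $n\ge d$ independent centred vectors with identity covariance and bounded sub-Gaussian norm, the sample second moment matrix is within $O(\sqrt{d/n})$ of $I$ in operator norm with probability at least $1-2e^{-d}$ (Vershynin 2018, Theorem 4.6.1). Thus, with probability tending to one,
$$(1-\eta)D\preceq\Gamma\preceq(1+\eta)D,\qquad\eta=O(r^{-2}).$$
Since $D\succeq I$ and $r=o(d/\log^2d)$,
$$\Phi(\Gamma)\le O(d\eta)+\log\det D=O(d/r^2+\log^2r)=o(d/r).$$
Furthermore,
$$(1-\eta)\,\mathrm{tr}(\Gamma^{-1}H)\le\sum_{k\le J}\frac{h_k}{\mu_k^2}+\sum_{k>J}h_k\le\frac{\zeta^2}{2(1-\epsilon)r}+O(r^{-2}).$$

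Apply (B.1) with $Q=dH$. Since $\epsilon$ and $K$ are arbitrary, there is a sequence $\epsilon_d\to0$ such that $L_A(\Sigma_t)\le d(\zeta_t^2+\epsilon_d)/(4r)$ with joint probability tending to one. By Fubini's theorem, the same holds for a deterministic sequence of matrices $A$. This completes the proof.

## Appendix C — Proof of Theorem 3

**Lemma 3.** Let $\Pi$ be the projection onto a uniformly distributed $s$-dimensional subspace of $\mathbb R^d$. For any symmetric $Q$ with $2Q\prec I$,
$$E\exp\{d\,\mathrm{tr}(\Pi Q)\}\le\det(I-2Q)^{-s/2}.$$

**Proof.** Take the subspace to be the span of independent $N(0,I)$ vectors $z_1,\dots,z_s$. By invariance, $E(\sum_i z_iz_i^\tau|\Pi)$ is a multiple of $\Pi$. Its trace is $sd$, because the lengths of the $z_i$ are independent of their directions. So it equals $d\,\Pi$. By Jensen's inequality, the left side is at most $E\exp(\sum_i z_i^\tau Qz_i)=\det(I-2Q)^{-s/2}$. This completes the proof.

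**Proof of Theorem 3.** With $\gamma$ as in section 3, we have
$$\zeta_t^2\ge h_1\ge\frac{\alpha|X_{t-1}|^2}{\gamma d}\ge\frac{\alpha|\varepsilon_{t-1}|^2}{d}.$$
This proves the first assertion.

Rescale so that $\Sigma_t=I+dH$, and condition on eigenvalues satisfying (B.4). Put $r=\log(m/d)$. Then $\log\det(I+dH)=o(d/r)$. By (B.1), it suffices to show that
$$\Phi(\Gamma)+d\,\mathrm{tr}(\Gamma^{-1}H)\ge\frac d{2r}\{\zeta^2-o_P(1)\} \tag{C.1}$$
uniformly over positive definite $\Gamma\in\mathcal C(A)$. We may restrict attention to those $\Gamma$ with $\Phi(\Gamma)\le d\zeta^2/(2r)=O(d/r)$.

Fix an integer $J$ and $\epsilon\in(0,1)$. By (A1), we may take the leading eigenvectors $u_1,\dots,u_J$ of $H$ to form a uniformly distributed orthonormal frame. Put $\Pi=\sum_{k\le J}u_ku_k^\tau$ and
$$b=r+\log r+(J/2)\log(1/\epsilon)=r\{1+o(1)\}.$$
Lemma 3 with $Q=(1-\epsilon)P_S/2$ gives
$$E\sum_S\exp\{\tfrac12(1-\epsilon)d\,\mathrm{tr}(P_S\Pi)-b|S|\}\le(1+\epsilon^{-J/2}e^{-b})^m\le e^{d/r}.$$
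With probability at least $1-e^{-d/r}$, every exponent in this sum is at most $2d/r$. On that event, Lemma 2 gives, for all $\Gamma\in\mathcal C(A)$ and all $\nu>0$,
$$\tfrac12(1-\epsilon)d\,\mathrm{tr}(Y\Pi)\le b\,\mathrm{tr}\,Y+2d/r. \tag{C.2}$$

Take $\nu=r/\epsilon$. Considering the ranges $x\le1+\epsilon$, $1+\epsilon<x\le\sqrt\nu$ and $x>\sqrt\nu$ separately, we find
$$\frac x{x+\nu}\le\frac{1+\epsilon}\nu+\phi(x)\max\Big\{\frac1{\sqrt\nu\,\phi(1+\epsilon)},\frac1{\phi(\sqrt\nu)}\Big\}.$$
The maximum tends to zero. Hence $\mathrm{tr}\,Y\le\{\epsilon(1+\epsilon)+o(1)\}d/r$, and (C.2) yields
$$\mathrm{tr}(Y\Pi)\le2\epsilon(1+\epsilon)/(1-\epsilon)+o(1).$$

Now $\Gamma^{-1}=(Y^{-1}-I)/\nu$ and $u_k^\tau Y^{-1}u_k\ge1/(u_k^\tau Yu_k)$. Put $\zeta_{(J)}=\sum_{k\le J}h_k^{1/2}$. The Cauchy–Schwarz inequality and the bound $\sum_{k\le J}h_k\le\zeta_{(J)}^2$ give
$$\mathrm{tr}(\Gamma^{-1}H)\ge\frac1\nu\sum_{k\le J}h_k\Big(\frac1{u_k^\tau Yu_k}-1\Big)\ge\frac{\zeta_{(J)}^2}\nu\Big\{\frac1{\mathrm{tr}(Y\Pi)}-1\Big\}\ge\frac{\zeta_{(J)}^2}r\Big\{\frac{1-\epsilon}{2(1+\epsilon)}-\epsilon-o(1)\Big\}.$$
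By (B.4), $\zeta-\zeta_{(J)}=O(\rho^{J/2})$. As $J$ may be arbitrarily large and $\epsilon$ arbitrarily small, (C.1) follows. This completes the proof.

## Appendix D — Proof of Theorem 4

Condition on $\Lambda_t$ and rescale so that $\Sigma_t=I+\Delta$. Then $\Delta=U\Delta_0U^\tau$ with $\Delta_0$ fixed and diagonal, and
$$\mathrm{tr}\,\Delta=0,\qquad\|\Delta\|\le\kappa,\qquad\Delta\succeq-(1-1/\kappa)I .$$
All estimates are uniform over the eigenvalues allowed by (A3). Put $R=\|\Delta\|_F\sqrt{\log m}$, which is of exact order $\sqrt{d\log m}$. By (B.1), $G_A(\Sigma_t)$ is the supremum of $G(\Gamma)$ over positive definite $\Gamma\in\mathcal C(A)$, where
$$2G(\Gamma)=\mathrm{tr}\{(I-\Gamma^{-1})\Delta\}-\Phi(\Gamma). \tag{D.1}$$

We expand $I-\Gamma^{-1}$ in the matrix $Y$ of Lemma 2. The linear term gives the constant, and the other terms are negligible or are absorbed by $\Phi(\Gamma)$. Fix $\nu>0$. Below, $K_1,K_2,\dots$ depend only on $\nu$, $\kappa$ and $c$.

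*Step 1: expansion.* Put $y=x/(x+\nu)$, $y_0=1/(1+\nu)$ and $a=(1+\nu)^2/\nu$. For every integer $J\ge0$,
$$1-\frac1x=a(y-y_0)-a(y-y_0)^2\sum_{k=0}^{J-1}(1-y)^k-(1-y)^J\psi(x),$$
where
$$\psi(x)=\frac{a(y-y_0)^2}y=\frac{\nu(x-1)^2}{x(x+\nu)}\ge0 .$$

The ratio $\psi/\phi$ extends continuously to $x=1$. It tends to 1 as $x\to0$ and to 0 as $x\to\infty$, so it is bounded. Also $(1-y)^J\to0$ as $J\to\infty$, uniformly for $x$ bounded away from zero. We may therefore fix $J=J(\nu,\kappa)\ge1$ such that
$$(1-1/\kappa)(1-y)^J\psi(x)\le\{1-1/(2\kappa)\}\phi(x)\qquad\text{for all }x>0.$$

Put $T=\|Y-y_0I\|_F$. Boundedness of $\psi/\phi$ gives $T^2\le K_1\Phi(\Gamma)$. Using $\mathrm{tr}\,\Delta=0$ and the lower bound on $\Delta$ in (D.1), we obtain
$$2G(\Gamma)\le a\,\mathrm{tr}(Y\Delta)+a\sum_{k=0}^{J-1}\big|\mathrm{tr}\{(Y-y_0I)^2(I-Y)^k\Delta\}\big|-\frac{T^2}{2\kappa K_1}. \tag{D.2}$$

*Step 2: the linear term.* Let $\theta=\sqrt{\log m}/\|\Delta\|_F$, which tends to zero. We have $-\frac12\log(1-2u)\le u+u^2/(1-2|u|)$ for $|u|<1/2$. Lemma 3, applied to $U^\tau P_SU$ with $Q=\theta\Delta_0$, therefore gives
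$$E\exp\{\theta d\,\mathrm{tr}(P_S\Delta)\}\le\exp\{|S|\log m/(1-2\theta\kappa)\}.$$
With $b=\{1+(1-2\theta\kappa)^{-1}\}\log m$, it follows that
$$E\sum_S\exp\{\theta d\,\mathrm{tr}(P_S\Delta)-b|S|\}\le(1+1/m)^m\le e.$$

With probability at least $1-e/d$, every exponent in this sum is at most $\log d$. Lemma 2 then gives $\theta d\,\mathrm{tr}(Y\Delta)\le b\,\mathrm{tr}\,Y+\log d$ for all $\Gamma\in\mathcal C(A)$. Now $b/\theta=\{2+o(1)\}R$, $\mathrm{tr}\,Y\le dy_0+\sqrt d\,T$ and $ay_0=1+1/\nu$. Hence
$$a\,\mathrm{tr}(Y\Delta)\le\{2(1+1/\nu)+o(1)\}R+K_2T\sqrt{\log m}. \tag{D.3}$$

*Step 3: the higher terms.* Let $n=\lceil(d/\log m)^{1/3}\rceil$, which exceeds $J$ for large $d$. Given $\Gamma$ and $k<J$, draw $2n+k$ independent copies of the projection in Lemma 2, and write $E^*$ for expectation over these draws. Let $\bar P$ and $\bar P'$ be the averages of the first and second groups of $n$ copies, and let $P_1,\dots,P_k$ be the rest. Put
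$$\Theta=(\bar P-y_0I)(\bar P'-y_0I)(I-P_1)\cdots(I-P_k).$$
By independence, $E^*\Theta=(Y-y_0I)^2(I-Y)^k$. Moreover
$$E^*\|\Theta\|_F^2\le\mathrm{tr}\big[\{E^*(\bar P-y_0I)^2\}^2\big]=\big\|(Y-y_0I)^2+(Y-Y^2)/n\big\|_F^2\le(T+\sqrt d/n)^2. \tag{D.4}$$
Whatever $\Gamma$ and $k$ are, $\Theta$ lies in a set which depends only on $A$, $n$ and $J$. This set has at most $J(m+1)^{d(2n+J)}$ elements.

For a fixed $\Theta$, the function $U\mapsto\mathrm{tr}(\Theta U\Delta_0U^\tau)$ has mean zero and is $2\kappa\|\Theta\|_F$-Lipschitz in the Frobenius norm. Since $\Delta_0$ is diagonal, we may take $U$ uniform on $SO(d)$. A 1-Lipschitz function on $SO(d)$ deviates from its mean by more than $u$ with probability at most $2e^{-c'du^2}$, where $c'>0$ is absolute (Vershynin 2018, Theorem 5.2.7).

A union bound shows that, with probability tending to one,
$$|\mathrm{tr}(\Theta\Delta)|\le K_3\|\Theta\|_F\sqrt{n\log m}$$
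for all possible $\Theta$. Apply $E^*$ and use (D.4). For all $\Gamma\in\mathcal C(A)$ and $k<J$, we get
$$\big|\mathrm{tr}\{(Y-y_0I)^2(I-Y)^k\Delta\}\big|\le K_3\big\{T\sqrt{n\log m}+\sqrt{d\log m/n}\big\}. \tag{D.5}$$

*Step 4: conclusion.* Insert (D.3) and (D.5) into (D.2), and maximize the resulting quadratic in $T$. With probability tending to one,
$$2G_A(\Sigma_t)\le\{2(1+1/\nu)+o(1)\}R+K_4\big\{n\log m+\sqrt{d\log m/n}\big\}.$$
The last term is $O\{d^{1/3}(\log m)^{2/3}\}=o(R)$. Since $\nu$ may be arbitrarily large, the inequality in the theorem follows.

*Step 5: attainment.* Suppose that $\log m/\log d\to\infty$. Put $M=m/\{K_0d^2\log^2(em)\}$, so that $\log M\sim\log m$. By Theorem 1(ii), there is a constant $d\times m$ matrix $A$ whose cone contains every $\Gamma\succ0$ with $V(\Gamma)\le M$.

Fix $\epsilon\in(0,1)$, and take $\Gamma=I+\eta\Delta$ with $\eta=2(1-\epsilon)\theta\to0$. Then
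$$\log V(\Gamma)=-\tfrac12\log\det(I+\eta\Delta)=\{(1-\epsilon)^2+o(1)\}\log m,$$
so $\Gamma\in\mathcal C(A)$ for large $d$. By (D.1),
$$2G(\Gamma)=\eta\|\Delta\|_F^2\{1+O(\eta)\}=2\{1-\epsilon+o(1)\}R.$$
Since $\epsilon$ is arbitrary, this completes the proof.
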